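# Optimal Confidence for Bayesian Sequence Predictors on Arbitrary Model Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence predictor that reports a bound on its own error should keep the bound valid at all times and as small as the model class permits. Known general constructions come only with worst-case guarantees. We give one Bayesian rule that is optimal up to absolute constants for *every* class of processes on a finite alphabet. If any confidence bound fails with probability at most $\delta$ and has expected cumulative size at most $B_\mu$ under each model $\mu$, then the rule, suitably initialised, achieves $O(\delta)$ and $O(B_\mu)$ for all $\mu$ at once. For $K$ models and horizon $T$ the initialisation can be computed in time polynomial in $K$, $T$ and $1/\delta$. In contrast, the usual likelihood-ratio sets can pay $\Omega(\delta K)$ where the optimum is zero. The analysis also characterises, up to constants, the expected number of abstentions needed for Knows What It Knows (KWIK) prediction in every class.

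**Keywords.** Bayesian sequence prediction; confidence sequences; information gain; KWIK learning.

## 1 Introduction

In sequence prediction, symbols $\omega_1,\omega_2,\dots$ are drawn from an unknown member $\mu$ of a known class $\mathcal M$, and the learner estimates the distribution of each symbol from those before it. No independence or stationarity is assumed. For prediction itself there is a general answer. The Bayes mixture with prior $w$ has expected cumulative Kullback–Leibler (KL) error at most $\ln(1/w_\mu)$ [Sol78, Hut05]. For an arbitrary class, some prior is nearly as good as any predictor [Rya16, Rya18].

Lattimore, Hutter and Sunehag [LHS13] asked how a Bayesian predictor can know its own error. Using likelihood ratios, they constructed observable bounds that hold at all times with probability $1-\delta$. For $K$ models their Hellinger bounds sum to $O(K\ln(K/\delta))$. They left open what happens for easier classes, for parametric classes, for countable classes with $w_\mu$ unknown, and for the KL error when $\delta$ is small. These are instances of one question:

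> *Given a model class, what is the smallest valid confidence bound, and can a Bayesian attain it?*

Later work has bounded the cumulative width of particular confidence sets using the eluder dimension [RV13] and has developed likelihood mixing further [KKMM25]. Near-optimality or lower bounds are known in specific families, such as bounded means [SR23] and linear or kernel regression [Lat23, HS26]. Classical decision theory [Wal50] describes optimal procedures abstractly, but at horizon $T$ it calls for backward induction over exponentially many histories. We know of no earlier rule that is near-optimal for every class and avoids this computation.

Our results occupy three sections. Section 3 introduces a fixed-point argument that turns prior averages into guarantees for each model. As a first use, it reduces the bound of [LHS13] on cumulative information gain exponentially, at the price of a small change of prior. Section 4 contains the main theorem and its polynomial-time version. It also shows that methods not tuned to the class have no such guarantee. Section 5 characterises KWIK prediction for every class and determines the worst case over $K$ models, which is $\Theta(K\ln(1/\delta)/\varepsilon)$.

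Several ingredients have precedents. Fixed points were used to give fixed-sample credible sets frequentist coverage in [MN16, DRS20], and the latter also smooths the sets to obtain continuity. Here we need time-uniform coverage and optimal size together. Our charging scheme draws on ski rental [KMRS88] and the primal–dual algorithm for vertex cover [BE81]. The computation uses multiplicative weights [FS97], and related iterations for least favourable distributions appear in [EMW15].

## 2 Notation

The alphabet $\mathcal A$ is finite, and $\ell(x)$ is the length of $x\in\mathcal A^*$. For a quantity $f_x$ indexed by strings we write $f_t:=f_{\omega_{<t}}$.

**Measures.** A model $\nu$ assigns a distribution $\nu(\cdot|x)$ on $\mathcal A$ to each string $x$. This defines a measure on infinite sequences, and $\nu(x)$ is the probability of the prefix $x$. For non-negative $f$,
$$\mathbb E_\nu\sum_t f_t=\sum_x\nu(x)f_x .$$
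The models form a compact metrisable space under pointwise convergence. The class $\mathcal M$ is any non-empty set of models, and $\overline{\mathcal M}$ is its closure.

**Bayes mixture.** A prior is a Borel probability measure $w$ on $\overline{\mathcal M}$. Its mixture is $\xi(x):=\int\nu(x)\,w(d\nu)$. For a discrete prior, the expected information gain and its total are
$$c_x:=\sum_\nu w_\nu\frac{\nu(x)}{\xi(x)}\,\mathrm{KL}\big(\nu(\cdot|x)\,\|\,\xi(\cdot|x)\big),\qquad C_\infty:=\sum_tc_t .$$

**Distances.** The squared Hellinger distance is $h(p,p'):=\sum_a(\sqrt{p(a)}-\sqrt{p'(a)})^2\le2$. It satisfies
$$h(p,p')\le2h(p,r)+2h(r,p').\tag{1}$$
We abbreviate $h_x(\nu,\nu'):=h(\nu(\cdot|x),\nu'(\cdot|x))$.

**Confidence sequences.** A confidence sequence is a family of sets $S_x\subseteq\mathcal M$, which may depend on an independent random seed. It has *level* $\delta$ if
$$\mathbb P_\mu(\exists t:\mu\notin S_t)\le\delta\quad\text{for all }\mu\in\mathcal M .$$
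Likewise, an error bound has level $\delta$ if under every $\mu$ the probability that it is ever violated is at most $\delta$.

**Widths.** A *width* is a family of continuous symmetric functions $g_x:\overline{\mathcal M}^2\to[0,\infty)$. Its *relaxation* is
$$g^\circ_x(\nu,\nu'):=\min_{\rho\in\overline{\mathcal M}}\max\{g_x(\nu,\rho),\,g_x(\nu',\rho)\}.$$
For a set $S$, let $g_x(S):=\sup_{\nu,\nu'\in S}g_x(\nu,\nu')$, with $g_x(\emptyset):=0$. Define $g^\circ_x(S)$ in the same way. Three cases will be used:

- If $g_x(\nu,\nu')=\max\{e_x(\nu),e_x(\nu')\}$, where $e_x$ is the error of a fixed predictor, then $g^\circ=g$.
- If $g_x$ is a pseudometric, then $g^\circ\ge g/2$.
- If $g_x=h_x$, then $g^\circ\ge g/4$ by (1).

A function $B:\mathcal M\to[1,\infty)$ is *achievable at level $\delta$* if some confidence sequence $S^*$ of level $\delta$ satisfies
$$\mathbb E_\mu\sum_tg_t(S^*_t)\le B_\mu\quad\text{for all }\mu\in\mathcal M .$$
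Since $g$ can be rescaled, the condition $B\ge1$ only requires $B$ to be bounded away from zero. Horizons and discount factors can be absorbed into $g$.

## 3 Convergence

Bayesian arguments bound averages over the prior. The following form of the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma removes the average.

**Lemma 1.** *Let $\mathcal N$ be finite. For $\mu\in\mathcal N$, let $f_\mu$ be a lower semicontinuous function from the distributions on $\mathcal N$ to $(-\infty,\infty]$. If $\sum_{\mu:w_\mu>0}w_\mu f_\mu(w)\le0$ for every $w$, then some $w$ satisfies $f_\mu(w)\le0$ for all $\mu\in\mathcal N$.*

*Proof.* The sets $\{f_\mu\le0\}$ are closed. Each face of the simplex is covered by the sets indexed by its vertices. The KKM lemma [KKM29] states that such sets have a common point. ∎

For a prior $v$ with entropy $\mathrm{Ent}(v)$, it is shown in [LHS13] that $\mathbb E_\mu C_\infty\le\mathrm{Ent}(v)/v_\mu$. For the uniform prior on $K$ models the worst case is $\Theta(\ln^2K)$. A prior fitted to the class does better than both.

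**Theorem 2.** *Let $\mathcal M$ be countable and $v$ a strictly positive prior on it. There is a prior $w$ on $\mathcal M$ such that, with $C_\infty$ computed from $w$,*
$$\mathbb E_\mu C_\infty\le1+\ln\frac1{v_\mu}\qquad\text{and}\qquad w_\mu\ge\frac{v_\mu}{1+\ln(1/v_\mu)}\qquad\text{for all }\mu\in\mathcal M.$$

*Proof.* Define
$$f_\mu(w):=\mathbb E_\mu C_\infty+\frac{v_\mu}{w_\mu}+\mathrm{KL}(w\|v)-1-\ln\frac1{v_\mu},$$
with value $\infty$ if $w_\mu=0$. The gain $c_x$ is the entropy of $\xi(\cdot|x)$ minus the posterior mean entropy of $\nu(\cdot|x)$. It is therefore $\ell^1$-continuous in $w$ wherever $\xi(x)>0$, and $f_\mu$ is lower semicontinuous.

For finitely supported $w$, Solomonoff's bound gives
$$\mathbb E_\xi C_\infty=\sum_\nu w_\nu\mathbb E_\nu\sum_t\mathrm{KL}\big(\nu(\cdot|\omega_{<t})\,\|\,\xi(\cdot|\omega_{<t})\big)\le\mathrm{Ent}(w).$$
Since $\mathrm{Ent}(w)+\mathrm{KL}(w\|v)=\sum_\mu w_\mu\ln(1/v_\mu)$, Lemma 1 applies to every finite subclass. So any finitely many of the sets $\{f_\mu\le0\}$ intersect. Each is a closed subset of a sublevel set of $\mathrm{KL}(\cdot\|v)$, which is compact. Hence all of them intersect, and a common point satisfies both claims. ∎

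## 4 Confidence

Our rule has two parameters: a prior $w$ and a finite measure $\sigma$ on $\overline{\mathcal M}$, called the *stake*. Keeping the confidence set wide has a price, which the models pay from their stakes. Each model pays according to how much of the remaining stake disagrees with it. A model is dropped once it has spent half of its stake.

Define
$$\phi(s):=\min\{1,\max\{0,2s-1\}\},\qquad G_x:=\max\{1,\max g_x\},\qquad\eta_x:=\tfrac16(2|\mathcal A|)^{-\ell(x)} .$$
Thus $\phi=0$ on $[0,\frac12]$, $\phi=1$ on $[1,\infty)$, and $\sum_x\eta_x=\frac13$. The terms $\eta_x$ serve only to keep the rule continuous in its parameters.

> **Algorithm 1: the staking rule.** Start with $u\equiv1$. At history $x$:
>
> 1. Form $m_x(d\nu):=u_x(\nu)\,\nu(x)\,\sigma(d\nu)$ and $M_x:=\eta_x+m_x(\overline{\mathcal M})$.
> 2. For $p>0$ put
> $$r_{x,p}(\nu):=\frac1{M_x}\int\phi\Big(\frac{g_x(\nu,\nu')}p\Big)\,m_x(d\nu'),\qquad q_{x,p}:=\frac{\eta_x}{M_x}+r_{x,p}\in(0,1].$$
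> 3. Let the *price* $p_x$ solve
> $$\Big(\xi(x)+\frac{\eta_x}{G_x}\Big)p=\eta_x+\int q_{x,p}\,dm_x .\tag{2}$$
> Write $r_x$ and $q_x$ for the functions at $p=p_x$.
> 4. Set $u_x^+:=(1-q_x)u_x$ and output $S_x:=\{\nu\in\mathcal M:u^+_x(\nu)>\frac12\}$.
> 5. Observe $a$ and continue with $u_{xa}:=u_x^+$.

The left side of (2) increases strictly from zero. The right side is continuous, non-increasing and at least $\eta_x$, and at $p=2G_x$ it is at most $2\eta_x$. So the solution is unique and lies in $(0,2G_x]$. The rule never looks ahead, and it also decides the fate of models outside the support of $\sigma$.

**Theorem 3.** *Let $\mathcal M$ be any class, $g$ any width, and $B$ achievable at level $\delta>0$. There are a prior $w$ and a stake $\sigma$ for which the staking rule has level $20\delta$ and*
$$\mathbb E_\mu\sum_{t=1}^\infty g^\circ_t(S_t)\le\mathbb E_\mu\sum_{t=1}^\infty p_t\le10B_\mu\qquad\text{for all }\mu\in\mathcal M .$$

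The competitor may use unlimited computation and may be much better on some models than on others. The rule matches it on each. We record the consequences before giving the proof.

**Corollary 4.** *Let $B\ge1$. In each case below, the hypothesis and the conclusion hold for all $\mu\in\mathcal M$ simultaneously.*

1. *Let $\mathcal M$ be countable, and let $e_t$ be the Hellinger or KL error of a given Bayes mixture $\rho$ with positive prior. If some observable bound $\hat e_t$ of level $\delta$ has $\mathbb E_\mu\sum_t\hat e_t\le B_\mu$, then the prices of a staking rule bound $e_t$ at level $20\delta$, and $\mathbb E_\mu\sum_tp_t\le10B_\mu$.*
2. *Let $\mathcal M$ be arbitrary. Suppose some predictor has a Hellinger bound of level $\delta$ with expected sum at most $B_\mu$. Then, for a suitable staking rule, predicting with any member of $S_t$ admits a bound of level $20\delta$ with expected sum at most $160B_\mu$.*
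3. *Let $\theta$ be a continuous map from $\overline{\mathcal M}$ to a metric space, and let $\lambda_t\ge0$. If some level-$\delta$ confidence sequence for $\theta(\mu)$ has $\mathbb E_\mu\sum_t\lambda_t\,\mathrm{diam}_t\le B_\mu$, then a staking rule achieves $20B_\mu$ at level $20\delta$.*

*Proof.* For the first claim, take $g_x=\max\{e_x(\nu),e_x(\nu')\}$ and $S^*_x=\{\nu:e_x(\nu)\le\hat e_x\}$. In the KL case use
$$e_x(\nu):=\sum_{a:\rho(a|x)>0}\Big(\nu(a|x)\ln\frac{\nu(a|x)}{\rho(a|x)}-\nu(a|x)+\rho(a|x)\Big).$$
This is continuous and non-negative, and it equals the KL error whenever $\nu\in\mathcal M$ and $\nu(x)>0$. On strings with $\rho(x)=0$ put $e_x:=0$.

For the second claim, take $g=h/4$ and let $S^*_x$ be the competitor's Hellinger ball. By (1), $g_x(S^*_x)$ is at most its radius and $g^\circ\ge h/16$. Report the bound $16p_t$.

For the third, take $g_x=\lambda_{\ell(x)+1}\,\mathrm{dist}(\theta(\nu),\theta(\nu'))$. ∎

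The proof of Theorem 3 uses three lemmas. Write $P_x:=\int q_x\,dm_x$ for the total payment at $x$, and $R_x:=\int r_x\,dm_x$.

**Lemma 5.** *For all $w$, $\sigma$ and $x$:*

1. *$g^\circ_x(S_x)\le p_x$.*
2. *$|P_x-\xi(x)p_x|\le\eta_x$ and $P_x-\eta_x\le R_x\le P_x$.*
3. *If $Q$ is a Borel set with $g_x(Q)\le p_x/2$, then $R_x\le2\int_{Q^c}r_x\,dm_x$.*

*Proof.* Let $\nu,\nu'\in S_x$, so that $q_x(\nu)+q_x(\nu')<1$. If $g^\circ_x(\nu,\nu')\ge p_x$, then
$$\phi\big(g_x(\nu,\rho)/p_x\big)+\phi\big(g_x(\nu',\rho)/p_x\big)\ge1\quad\text{for every }\rho .$$
Integrating against $m_x$ gives $q_x(\nu)+q_x(\nu')\ge1$, a contradiction.

The second claim follows from (2), from $0<p_x\le2G_x$, and from $m_x(\overline{\mathcal M})\le M_x$.

For the third, the kernel $\phi(g_x/p_x)$ is symmetric and vanishes on $Q\times Q$. Therefore
$$\int_Qr_x\,dm_x=\frac1{M_x}\iint_{Q\times Q^c}\phi(g_x/p_x)\,dm_x\,dm_x\le\int_{Q^c}r_x\,dm_x .\qquad∎$$

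Given $B$ and $\delta$, combine price and coverage into the single loss
$$F_\mu(w,\sigma):=\mathbb E_\mu\Big[\sum_tp_t+\frac{B_\mu}\delta\big(1-u_\infty(\mu)\big)\Big],\qquad u_\infty:=\lim_tu_t .$$
For a finitely supported prior $w$ on $\mathcal M$, define $\sigma^w_\nu:=w_\nu B_\nu/\delta$ and $\bar B(w):=\sum_\nu w_\nu B_\nu$. With this stake the payments telescope:
$$\sum_xP_x=\sum_\nu\sigma^w_\nu\,\mathbb E_\nu\sum_t\big(u_t(\nu)-u_{t+1}(\nu)\big)=\sum_\nu\sigma^w_\nu\,\mathbb E_\nu[1-u_\infty(\nu)].$$
Together with Lemma 5(2), this gives
$$\sum_\mu w_\mu F_\mu(w,\sigma^w)=\sum_x\xi(x)p_x+\sum_xP_x\le\frac13+2\sum_xP_x .\tag{3}$$

The next lemma is the central step. At each history, either the competitor pays a comparable width, or the models it has excluded bear half of our payment. Those models cannot pay more than their stakes, however long the sequence continues.

**Lemma 6.** *If $B$ is achievable at level $\delta$, then $\sum_\mu w_\mu F_\mu(w,\sigma^w)\le9\bar B(w)$ for every finitely supported prior $w$ on $\mathcal M$.*

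*Proof.* Let $S^*$ achieve $B$. For every seed and every $x$,
$$P_x\le\eta_x+2\xi(x)g_x(S^*_x)+2\int_{\nu\notin S^*_x}q_x\,dm_x .\tag{4}$$
Indeed, if $p_x\le2g_x(S^*_x)$ this follows from Lemma 5(2). Otherwise apply Lemma 5(3) to $Q=S^*_x\cap\operatorname{supp}w$, and use $P_x\le\eta_x+R_x$ and $r_x\le q_x$. Hence
$$
\begin{aligned}
\sum_xP_x&\overset{(a)}\le\frac13+2\sum_\nu w_\nu\mathbb E_\nu\sum_tg_t(S_t^*)+2\sum_\nu\sigma^w_\nu\,\mathbb E_\nu\sum_t\mathbf 1\{\nu\notin S^*_t\}\big(u_t(\nu)-u_{t+1}(\nu)\big)\\
&\overset{(b)}\le\frac13+2\bar B(w)+2\sum_\nu\sigma^w_\nu\,\mathbb P_\nu(\exists t:\nu\notin S^*_t)\\
&\overset{(c)}\le\frac13+4\bar B(w).
\end{aligned}
$$
Step (a) sums (4) and averages over the seed, on which the staking rule does not depend. Step (b) uses the width bound for $S^*$ and the fact that the decrements of $u_t(\nu)$ are non-negative with sum at most one. Step (c) uses the level of $S^*$. Now apply (3) and $\bar B(w)\ge1$. ∎

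**Lemma 7.** *Let $c\ge0$, and suppose that $\sum_\mu w_\mu F_\mu(w,\sigma^w)\le c\bar B(w)$ for every finitely supported prior $w$ on $\mathcal M$. Then some staking rule has level $2(c+1)\delta$ and satisfies $\mathbb E_\mu\sum_tp_t\le(c+1)B_\mu$ for all $\mu\in\mathcal M$.*

*Proof.* Each $F_\mu$ is lower semicontinuous in the weak topology (Lemma 12 in Appendix A). Fix $\mu_0\in\mathcal M$, and let $\mathcal N\subseteq\mathcal M$ be finite and contain $\mu_0$. Apply Lemma 1 to
$$f_\mu(w):=F_\mu(w,\sigma^w)+\bar B(w)-(c+1)B_\mu .$$
We obtain $w$ with $F_\mu(w,\sigma^w)\le(c+1)B_\mu$ for all $\mu\in\mathcal N$. The inequality $f_{\mu_0}(w)\le0$ also shows that $\sigma^w$ has mass at most $L:=(c+1)B_{\mu_0}/\delta$, which does not depend on $\mathcal N$.

The pairs $(w,\sigma)$ with $\sigma(\overline{\mathcal M})\le L$ form a weakly compact space. We have shown that its closed subsets $\{F_\mu\le(c+1)B_\mu\}$ have the finite intersection property. Choose a pair in all of them.

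The price bound is immediate. If $\mu$ ever leaves $S_t$, then $1-u_\infty(\mu)\ge\frac12$. By Markov's inequality this has probability at most $2\delta F_\mu/B_\mu\le2(c+1)\delta$. ∎

*Proof of Theorem 3.* Combine Lemma 6, Lemma 7 with $c=9$, and Lemma 5(1). ∎

For finite classes the fixed point can be replaced by simulation. We count real arithmetic, including square roots and exponentials, at unit cost. The same goes for drawing a uniform random number and for evaluating $\nu(a|x)$ or $g_x(\nu,\nu')$.

**Theorem 8.** *Let $|\mathcal M|=K$, $g\le1$, and $g_x=0$ for $\ell(x)\ge T$. Given $B:\mathcal M\to[1,T]$ and $\delta,\beta\in(0,1)$, a randomised algorithm runs in time polynomial in $K$, $T$, $|\mathcal A|$, $1/\delta$ and $\ln(1/\beta)$. With probability at least $1-\beta$ it does one of the following:*

1. *It correctly reports that $B$ is not achievable at level $\delta$.*
2. *It outputs a list of priors such that running the staking rule for $T$ steps with $(w,\sigma^w)$, for $w$ uniform on the list, has level $20\delta$ and $\mathbb E_\mu\sum_tg^\circ_t(S_t)\le10B_\mu$ for all $\mu$.*

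*Once initialised, the rule takes $O(K^2\ln(2K))$ operations per symbol.*

The proof is in Appendix B. The optimum need not be known. Trying the constant targets $1,2,4,\dots,T$ in turn gives expected relaxed width at most $20\max\{1,B^*\}$, where $B^*$ is the minimax width at level $\delta$.

Tuning to the class is essential. Call a method *class-blind* of level $\delta$ if it has two properties. Its set at time $t$ depends only on its seed, on $\omega_{<t}$, and on the forecasts $\nu_k(\cdot|\omega_{<s})$ for $k\le K$ and $s\le t$. And it has level $\delta$ for every list of $K$ models. The uniform-prior likelihood-ratio sets of [LHS13] are class-blind, as is any method that bets against the announced forecasts by a fixed strategy.

**Proposition 9.** *Let $\delta=2^{-j}$ with $j\ge1$, and let $K$ be a multiple of $2^j$. For every class-blind method of level $\frac14$ there is a class of $K$ binary models such that:*

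1. *some confidence sequence of level $\delta$ has Hellinger width zero at all times, but*
2. *the method has $\mathbb E_\mu\sum_th_t(S_t)\ge\delta K/2$ for some $\mu$ in the class.*

The proof is in Appendix C. On the same class, Theorem 3 gives expected cumulative Hellinger width at most $40$ at level $20\delta$, whatever the value of $K$.

## 5 KWIK Learning

We use the version of the KWIK framework [LLWS11] considered in [LHS13]. At each step the agent outputs a distribution or abstains, and then sees the next symbol. It fails if it ever outputs a distribution at squared Hellinger distance more than $\varepsilon$ from the truth. Let $A(\varepsilon,\delta)$ be the infimum of
$$\sup_{\mu\in\mathcal M}\mathbb E_\mu[\text{number of abstentions}]$$
over randomised agents that fail with probability at most $\delta$ under every $\mu$.

An agent must abstain often if it can be examined at a moment that it cannot foresee and at which no answer is safe. To make this precise, draw $\mu$ from a finitely supported prior $w$ on $\mathcal M$, and stop the sequence by a randomised rule that knows $\mu$. Such a rule is a family $s_x(\mu)\ge0$ with $\sum_ts_t(\mu)\le1$ on every sequence. The stopped history $X$ has law
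$$\mathbb P(\mu,\,X=x)=w_\mu\,\mu(x)\,s_x(\mu).$$
Let $\gamma:=\sum_x\mathbb P(X=x)$ be the probability of stopping. Call $(w,s)$ an *$(\varepsilon,\alpha)$-surprise of size $N$* if $\gamma\ge\alpha$ and, for every string $x$ and distribution $\rho$,
$$\mathbb P(X=x)\le\frac{\gamma\,\xi(x)}N,\qquad\mathbb P\big(X=x,\ h(\rho,\mu(\cdot|x))>\varepsilon\big)\ge\frac12\,\mathbb P(X=x).\tag{5}$$
Let $\mathrm{Sur}(\varepsilon,\alpha)$ be the supremum of the possible sizes, or zero if there are none.

For example, give $0^\infty$ weight $\frac12$, and give each of $0^{k-1}10^\infty$, $k\le n$, weight $\frac1{2n}$. Stop the latter just before its one. Stop the former just before a uniform time in $\{1,\dots,n\}$. For $\varepsilon<\frac12$ this is an $(\varepsilon,1)$-surprise of size $n/2$.

A surprise is a sequential form of Le Cam's mixture argument [LeC73]. Up to constants, it is the only obstacle to KWIK prediction.

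**Theorem 10.** *For every class $\mathcal M$, every $\varepsilon>0$ and every $\delta\in(0,1)$,*
$$\tfrac12\,\mathrm{Sur}(\varepsilon,4\delta)\;\le\;A(\varepsilon,\delta)\;\le\;4+8\,\mathrm{Sur}\Big(\frac\varepsilon{20},\frac\delta8\Big).$$
*The upper bound is attained by a staking rule.*

*Proof.* Take an $(\varepsilon,4\delta)$-surprise of size $N$ and an agent that fails with probability at most $\delta$. Let $b_x$ be its probability of abstaining at $x$. The two parts of (5) give
$$\delta\ge\frac12\sum_x\mathbb P(X=x)(1-b_x)\ge\frac\gamma2\Big(1-\frac1N\sum_x\xi(x)b_x\Big).$$
Since $\gamma\ge4\delta$, we get $\sum_x\xi(x)b_x\ge N/2$. This proves the lower bound.

For the upper bound put $\varepsilon':=\varepsilon/20$, $\alpha:=\delta/8$ and $B:=1+2\,\mathrm{Sur}(\varepsilon',\alpha)$, which we may assume finite. Use the width
$$g_x:=\min\{1,\max\{0,\,h_x/\varepsilon'-4\}\}.$$
The agent abstains if $p_x\ge1$. Otherwise it predicts with a member of $S_x$, or arbitrarily if $S_x$ is empty. When $p_x<1$, Lemma 5(1) and (1) give $h_x(S_x)\le20\varepsilon'=\varepsilon$. So the agent fails only if $\mu$ leaves $S_t$, and it abstains at most $\sum_tp_t$ times.

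Fix a finitely supported $w$ and take $\sigma=(B/\alpha)w$. We turn the payments into a surprise. Choose $\kappa_x\in[0,1]$ with $\kappa_xR_x=\min\{R_x,2\xi(x)\}$, and set
$$s_x(\mu):=\kappa_x\,u_x(\mu)\,r_x(\mu),\qquad J:=\sum_x\kappa_xR_x .$$
This is a stopping rule because $s_x\le u_x-u_x^+$. It has $\mathbb P(X=x)=\alpha\kappa_xR_x/B$, and hence $\gamma=\alpha J/B$.

Suppose that $J>B$. Then $\gamma\ge\alpha$, and the first part of (5) holds with $N=J/2$. The set $Q$ of models within $\varepsilon'$ of a given $\rho$ at $x$ has $g_x(Q)=0$ by (1). Lemma 5(3) therefore gives the second part of (5) at accuracy $\varepsilon'$. It follows that $J\le2\,\mathrm{Sur}(\varepsilon',\alpha)<B$, a contradiction. Thus $J\le B$.

By Lemma 5(2) and $p_x\le2$, both $R_x$ and $2\xi(x)$ are at least $P_x-\eta_x$. Hence $\sum_xP_x\le B+\frac13$. Now (3), with $\alpha$ in place of $\delta$, yields
$$\sum_\mu w_\mu F_\mu\le2B+1\le3B.$$
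Lemma 7 with $c=3$ provides a staking rule of level $8\alpha=\delta$ with $\mathbb E_\mu\sum_tp_t\le4B$ for all $\mu$. ∎

It remains to find the worst case for $K$ models. The bound $O(\frac K\varepsilon\ln\frac K\delta)$ of [LHS13] matches that of the $k$-meteorologists algorithm [DLL09]. The $K$ inside the logarithm is unnecessary.

**Proposition 11.** *For $K$ models there is a class-blind confidence sequence of level $\delta$ such that, on every sequence,*
$$\sum_th_t(S_t)\le K\Big(8\ln\frac1\delta+3\Big).$$
*Hence some agent fails with probability at most $\delta$ and never abstains more than $K(8\ln(1/\delta)+3)/\varepsilon$ times. Conversely, for $K\ge2$, $\varepsilon\le\frac1{10}$ and $\delta\le\frac18$, some class of $K$ models has*
$$A(\varepsilon,\delta)\ge\frac{K-1}{40\varepsilon}\ln\frac1{4\delta}.$$

The proof, in Appendix D, adapts the two-forecaster betting argument behind Jeffreys's law [Vov07, DV09].

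This also gives an explicit answer to the KL question of [LHS13]. Let $\xi$ be the uniform mixture and put
$$\hat h_t:=\max_{\nu\in S_t}h_t(\nu,\xi),\qquad\hat d_t:=\Big(2+\ln\frac K\delta\Big)\hat h_t .$$
With probability at least $1-3\delta$, three events hold together:

- $\mu\in S_t$ for all $t$;
- the posterior weight of $\mu$ stays above $\delta/K$, by Ville's inequality;
- $\sum_th_t(\mu,\xi)\le\ln K+2\ln(1/\delta)$, by [HM07].

We have $\mathrm{KL}(p\|p')\le(2+\ln V)h(p,p')$ whenever $p\le Vp'$ [BM98]. On these events, therefore, $\hat d_t$ bounds the KL error at all times. By (1),
$$\sum_t\hat d_t=O\Big(K\ln\frac2\delta\,\ln\frac{2K}\delta\Big).$$
The corresponding bound in [LHS13] is $O(K\ln^2K/\delta^2)$.

## 6 Conclusions

Up to constants, any confidence guarantee that a class permits is attained by one Bayesian recursion, with the class entering only through a prior and a stake. No assumption on the size or structure of the class is needed, and the rule does not need the prior weight of the true model. Countable, parametric and nonparametric classes are thus covered whenever some valid method has finite cost.

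The results have limits. We lose a constant factor in the level as well as in the width, and in Theorem 10 also in the accuracy. The guarantees for individual classes concern expected cost. The running time is polynomial in the number of models, which may be exponential in the length of their descriptions. For infinite classes the prior and stake live on the closure of the class and are obtained non-constructively.

Two questions seem most worth pursuing. The first is whether natural infinite classes have explicit optimal stakes. The second is whether the argument survives when the agent's decisions affect what it observes, as in reinforcement learning. Lemma 6 relies on the rule and its competitor seeing the same data.

## A Technical Lemma

**Lemma 12.** *Give priors and stakes the weak topology. For every $x$, the price $p_x$ is continuous in $(w,\sigma)$, and $u_x(\nu)$ is jointly continuous in $(w,\sigma,\nu)$. Each $F_\mu$ is lower semicontinuous.*

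*Proof.* If $f(z,\nu)$ is jointly continuous, then $\int f(z,\nu)\,\sigma(d\nu)$ is jointly continuous in $(z,\sigma)$, because $\overline{\mathcal M}$ is compact.

We use induction on $\ell(x)$, starting from $u\equiv1$. Suppose $u_x$ is jointly continuous. Since $M_x\ge\eta_x>0$, the function $q_{x,p}(\nu)$ and both sides of (2) are jointly continuous in their arguments for $p>0$. The left side minus the right side is strictly increasing in $p$, so its root $p_x$ is continuous. Hence $u_{xa}$ is jointly continuous.

Finally, $F_\mu$ is the increasing limit, as $T\to\infty$, of
$$F^T_\mu(w,\sigma):=\mathbb E_\mu\Big[\sum_{t\le T}p_t+\frac{B_\mu}\delta\big(1-u_{T+1}(\mu)\big)\Big].\tag{6}$$
Each $F^T_\mu$ is a finite sum of continuous functions. ∎

## B Proof of Theorem 8

The right side of (2) has the form $a+b/p$ on each of at most $2K^2+1$ intervals. Sorting the endpoints and solving one quadratic gives $p_x$ in $O(K^2\ln(2K))$ operations.

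Put $L:=9T/\delta$ and $n:=\lceil18L^2\ln(2(K+1)/\beta)\rceil$. For $i=1,\dots,n$, let
$$w^i_\mu\propto\exp\Big(\lambda\sum_{j<i}Z^j_\mu\Big),\qquad\lambda:=\frac1L\sqrt{\frac{2\ln K}n}.$$
For each $\mu$, simulate $T$ steps of the rule $(w^i,\sigma^{w^i})$ on a fresh sequence from $\mu$. Let $Z^i_\mu$ be the realised value of the bracket in (6), minus $9B_\mu$. Since $p_t\le2$ and $B_\mu\le T$, we have $|Z^i_\mu|\le L$.

The algorithm outputs $w^1,\dots,w^n$ if
$$\max_\mu\frac1n\sum_iZ^i_\mu\le\frac23,\tag{7}$$
and otherwise reports that $B$ is not achievable.

The regret bound for exponential weights with gains in $[-L,L]$ gives
$$\max_\mu\frac1n\sum_iZ^i_\mu\le\frac1n\sum_i\langle w^i,Z^i\rangle+L\sqrt{\frac{2\ln K}n}\le\frac1n\sum_i\langle w^i,Z^i\rangle+\frac13 .\tag{8}$$
Consider the $K+1$ averages $\frac1n\sum_iZ^i_\mu$ and $\frac1n\sum_i\langle w^i,Z^i\rangle$. By the Azuma–Hoeffding inequality, each is within $\frac13$ of the average of its conditional means, except with total probability at most $2(K+1)e^{-n/(18L^2)}\le\beta$. Assume that this exception does not occur.

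If $B$ is achievable, Lemma 6 and $F^T_\mu\le F_\mu$ show that each $\langle w^i,Z^i\rangle$ has non-positive conditional mean. Then (8) implies (7). So a negative report is correct.

If (7) holds, then for every $\mu$,
$$\frac1n\sum_iF^T_\mu(w^i,\sigma^{w^i})\le9B_\mu+1\le10B_\mu .$$
The width bound follows from Lemma 5(1), and the level follows from Markov's inequality as in Lemma 7. After time $T$ the procedure outputs $\mathcal M$, at no cost. ∎

## C Proof of Proposition 9

Let $n:=\delta K$. The *default* model emits $j$ fair bits and then zeros. Given a bijection $\pi:\{1,\dots,K\}\to\{0,1\}^j\times\{1,\dots,n\}$, define a class $\mathcal M_\pi$ as follows. If $\pi(k)=(z,i)$, then model $k$ forecasts as the default does, except that it emits a one at time $j+i$ when the first $j$ bits equal $z$.

Let $S^*_x$ contain the models whose forecast at $x$ is the default one. It has width zero. The true model is excluded only if the first $j$ bits equal its own $z$, which has probability $\delta$. This proves the first claim.

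For the second, let $v=(k_1,\dots,k_n)$ be a tuple of distinct indices. Consider the list in which model $k_i$ emits a one at time $j+i$ *whatever the first $j$ bits are*, with all other forecasts default. Let $W(z,v)$ be the method's Hellinger width on this list along $z0^\infty$, summed over times $j+1,\dots,j+n$ and averaged over its seed.

Fix an index $k$ outside $v$. Under both model $k_i$ and model $k$, the history at time $j+i$ is $z0^{i-1}$ with $z$ uniform. The method has level $\frac14$ on this list, so it retains both models with probability at least $\frac12$. Their distance at that time is $2$. Therefore $\mathbb E_zW(z,v)\ge n$ for every $v$.

Along $z0^\infty$, the class $\mathcal M_\pi$ announces exactly the forecasts of the list for
$$v_\pi(z):=\big(\pi^{-1}(z,i)\big)_{i\le n}.$$
If $\pi$ is uniformly random, the law of $v_\pi(z)$ does not depend on $z$. Hence some $\pi$ has $\mathbb E_zW(z,v_\pi(z))\ge n$.

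A uniformly chosen member of $\mathcal M_\pi$ produces each sequence $z0^\infty$ with probability $2^{-j}(1-\delta)\ge2^{-j}/2$. Some member therefore has expected cumulative width at least $n/2$. ∎

## D Proof of Proposition 11

**Upper bound.** Give each model a score, initially zero, and let $S_t$ contain the models with score below $\ln(1/\delta)$. If $|S_t|\ge2$, choose distinct $\nu,\nu'\in S_t$ attaining $H:=h_t(S_t)$. Let $p,p'$ be their forecasts, and put
$$f(a):=\frac{p'(a)-p(a)}{p'(a)+p(a)}\in[-1,1],$$
with $0/0:=0$. On seeing $a$, add $H/16+f(a)/4$ to the score of $\nu$ and $H/16-f(a)/4$ to the score of $\nu'$. No other score changes.

Let $\Delta:=\sum_a(p(a)+p'(a))f(a)^2$. Then $\Delta\ge H$, $\mathbb E_pf=-\Delta/2$ and $\mathbb E_pf^2\le\Delta$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_pe^{f/4}\le1-\frac\Delta8+\frac\Delta{16}\le e^{-H/16}.$$
The same holds for $p'$ and $-f$. So the exponential of the true model's score is a supermartingale, and Ville's inequality gives level $\delta$.

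At each step the sum of the scores increases by exactly $h_t(S_t)/8$. No score exceeds $\ln(1/\delta)+\frac38$, because increments are at most $\frac38$ and excluded models are never updated. This proves the bound on the total width. The agent abstains when $h_t(S_t)>\varepsilon$. Otherwise it predicts with a member of $S_t$, or arbitrarily if $S_t$ is empty.

**Lower bound.** Let
$$n:=\Big\lfloor\frac{\ln(1/(4\delta))}{\ln(1/(1-5\varepsilon))}\Big\rfloor\ge\frac1{20\varepsilon}\ln\frac1{4\delta}.$$
Divide the first $(K-1)n$ steps into blocks of length $n$. Model $\nu_0$ emits only zeros. For $1\le k<K$, model $\nu_k$ emits independent ones with probability $5\varepsilon$ in block $k$, and zeros elsewhere. In block $k$ these two models are at distance at least $5\varepsilon$. By (1), any prediction there fails for one of them.

Consider the agent's behaviour in block $k$ on the all-zero sequence. The probability over its seed of a prediction that fails for $\nu_0$ is at most $\delta$. Model $\nu_k$ produces zeros through the end of this block with probability $(1-5\varepsilon)^n\ge4\delta$. So the probability of a prediction that fails for $\nu_k$ is at most $\frac14$.

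The agent therefore abstains throughout the block with probability at least $\frac12$. Under $\nu_0$, its expected number of abstentions is at least $(K-1)n/2$. ∎
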